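\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Rbnk}{\mathbb{R}^{n\times k}}
\newcommand{\iSt}{\mathrm{iSt}}
\newcommand{\iStkn}{\mathrm{iSt}(k,n)}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\skw}{\mathrm{skew}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\grad}{\mathrm{grad}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\Mx}{\mathbf{M}_X}
\newcommand{\PX}{\mathscr{P}_X}
\newcommand{\RX}{\mathcal{R}}

\title{A short proof of the quasi-geodesic formula\\
on the indefinite Stiefel manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
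\maketitle

\begin{abstract}
A gradient method on the indefinite Stiefel manifold needs a Riemannian
gradient and a retraction. Tiep, An, Oanh, and Son [arXiv:2509.16113] obtained
both in closed form from their generalized canonical metric. Their central
analytic result is that the quasi-geodesic equation has a unique global
solution on the manifold, given by the exponential of a $2k\times2k$ block
matrix. We prove this in a few lines. The block matrix is a product of two
rectangular factors, and exchanging them shows that the curve is its starting
point multiplied on each side by a one-parameter group of isometries.
Feasibility, the differential equation, and the retraction property can then
be read off. We also derive the normal space, the projections, and the gradient
from a single matrix identity.
\end{abstract}

\section{Introduction}
Let $A\in\Rb^{n\times n}$ be symmetric and nonsingular, and let
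$J\in\Rb^{k\times k}$ be symmetric with $J^2=I_k$. Generalized eigenvalue
problems and Procrustes problems, among others, lead to minimization over the set
\[
\iSt_{A,J}(k,n):=\{X\in\Rbnk\ :\ X^TAX=J\},
\]
called the \emph{indefinite Stiefel manifold} \cite{TS24}. With $J=I_k$, it is
the orthogonal Stiefel manifold if $A=I_n$ and the generalized Stiefel manifold
if $A$ is positive definite. See \cite{AMS08} for background on Riemannian
optimization and \cite{PG26,Sato26,TS26} for recent methods on this set.

Tiep, An, Oanh, and Son \cite{TAOS25} introduced a metric on this manifold for
which the gradient is explicit \cite[Props.~3.1--3.3]{TAOS25}. They then solved
the associated quasi-geodesic equation \cite[Props.~4.1 and~4.2]{TAOS25} and
deduced a global retraction \cite[Prop.~5.1]{TAOS25}. The solution of that
equation has by far the longest proof in their paper, and we regard it as the
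main theorem. All the results just listed are proved below.

The method of \cite{TAOS25} goes back to Edelman, Arias, and Smith
\cite[Subsect.~2.2.2]{EAS98}, who credit Lippert; see also \cite{GSAS21} and
\cite[Thm.~1]{Ngu21}. Given a solution $Y$ on the manifold, one shows that
$Y^TA\dot Y$ is constant, solves a differential equation for $\dot Y^TA\dot Y$,
and changes variables to reach a linear system with constant coefficients.
Existence and feasibility require a separate argument. In \cite{TAOS25}, it
consists of a lemma that the block exponential preserves an auxiliary
symplectic form on $\Rb^{2k}$, followed by two block computations. The
retraction property takes a further differentiation of the matrix exponential.

Our starting point is a different formula. On the orthogonal Stiefel manifold,
the geodesics of the Euclidean metric are known to be
\begin{equation}\label{eq:known}
\e^{t(ZX^T-XZ^T)}\,X\,\e^{-tX^TZ};
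\end{equation}
this is a case of a result of H\"uper, Markina, and Silva Leite \cite{HMS21}.
Nguyen \cite[after Eq.~(3.6)]{Ngu21} remarked that its equivalence with the
block formula is not evident without the geodesic equation. Zimmermann and
H\"uper \cite{ZH22} reduced the size of the exponentials in \cite{HMS21} by a QR
decomposition. Low-rank factorization is also a familiar way to make
exponentials and Cayley transforms cheaper \cite{BZ21,CI00,WY13}.

Finally, Peng and Gao \cite[Subsect.~5.2]{PG26} recently extended the
quasi-geodesic to pairs of nonsingular matrices that are both symmetric or both
skew-symmetric. The proof of their Proposition~9 was not available to us, so
our comparison of proofs concerns the method described above.

\paragraph{Contribution}
We use low-rank factorization in the direction opposite to the computational
one: the $2k\times2k$ exponential is replaced by an $n\times n$ one, which
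preserves $A$ itself. This turns the block formula into the indefinite analogue
of \eqref{eq:known} before any differential equation is considered. One direct
check then gives global existence and feasibility together. The equation for
$\dot Y^TA\dot Y$, the symplectic lemma, and the extra differentiation for the
retraction all disappear. Neither \eqref{eq:known} nor the exchange of factors
is new; our contribution is the proof obtained by combining them.

\paragraph{Outline}
Section~\ref{sec:prelim} collects the elementary facts we need.
Section~\ref{sec:metric} treats the metric and the gradient. The main result is
Proposition~\ref{prop:main} in Section~\ref{sec:qgeo}; its proof is independent
of Section~\ref{sec:metric}. The retraction follows in Section~\ref{sec:retr},
and Section~\ref{sec:concl} concludes.

\paragraph{Notation}
The space of symmetric $k\times k$ matrices is $\Sym(k)$, and spd stands for
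symmetric positive definite. We put $\sym(B)=\frac12(B+B^T)$,
$\skw(B)=\frac12(B-B^T)$, and $\langle W_1,W_2\rangle=\tr(W_1^TW_2)$. Dots denote
derivatives in $t$. As in \cite{PG26,TS26}, we use the adjoint
\[
W^+:=JW^TA,\qquad W\in\Rbnk.
\]

\section{Preliminaries}\label{sec:prelim}
We assume that the set $\iStkn:=\iSt_{A,J}(k,n)$ is nonempty. At any of its
points, the map $X\mapsto X^TAX\in\Sym(k)$ has derivative
$Z\mapsto2\,\sym(X^TAZ)$. This derivative is onto, since it sends $\frac12XJB$
to $B\in\Sym(k)$. By the regular value theorem, $\iStkn$ is an embedded
submanifold of $\Rbnk$ with
\begin{equation}\label{eq:tangent}
T_X\iStkn=\{Z\in\Rbnk\ :\ \sym(X^TAZ)=0\},
\end{equation}
as found in \cite{TS24}. In terms of the adjoint, the conditions $X\in\iStkn$
and $Z\in T_X\iStkn$ read
\begin{equation}\label{eq:constraints}
X^+X=I_k,\qquad Z^+X=-X^+Z.
\end{equation}

We need two more standard facts.
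\begin{itemize}
\item[i)] For square matrices $F,H$ and a matrix $B$ of compatible size,
\begin{equation}\label{eq:rule}
FB=BH\quad\Longrightarrow\quad \e^{tF}B=B\e^{tH}\ \text{ for all }t\in\Rb.
\end{equation}
Indeed, $F^mB=BH^m$ for every $m\ge0$, and one sums the exponential series.
\item[ii)] If $v:\Rb^m\to\Rb^m$ is continuously differentiable, two solutions
of $\dot y=v(y)$ on an interval that agree at one point agree on the whole
interval. This is the uniqueness part of the Picard--Lindel\"of theorem
\cite[Chap.~II]{Har02}.
\end{itemize}

\section{The generalized canonical metric on $\iStkn$}\label{sec:metric}
Fix $X\in\iStkn$, a number $\rho>0$, an spd matrix $\Gamma_3$ of order $n-k$,
and a full-rank $X_\perp\in\Rb^{n\times(n-k)}$ with $X^TX_\perp=0$. If $k=n$,
all terms containing $X_\perp$ are omitted. The matrix
$E:=[X\;\;A^{-1}X_\perp]$ is nonsingular: multiplying $Xa+A^{-1}X_\perp b=0$ by
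$X^+$ gives $a=0$, and then $b=0$. The metric of \cite{TAOS25} is
$g(Z_1,Z_2):=\langle\Mx Z_1,Z_2\rangle$, where the spd matrix $\Mx$ is defined by
\begin{equation}\label{eq:metric}
\Mx^{-1}:=E\,\diag(\rho I_k,\Gamma_3)\,E^T=\rho XX^T+D_X,\qquad
D_X:=A^{-1}X_\perp\Gamma_3X_\perp^TA^{-1}.
\end{equation}
Since $D_XAX=0$, we have
\begin{equation}\label{eq:key}
\Mx^{-1}AX=\rho XJ.
\end{equation}
Both propositions of this section come from this identity.

\subsection{Normal space and orthogonal projections}
\begin{proposition}\label{prop:proj}
The $g$-orthogonal complement of $T_X\iStkn$ in $\Rbnk$ is
$\{XJB: B\in\Sym(k)\}$. The normal and tangent components of $W\in\Rbnk$ are
\[
\PX^\perp(W)=XJ\,\sym(X^TAW),\qquad \PX(W)=W-XJ\,\sym(X^TAW).
\]
\end{proposition}
\begin{proof}
For symmetric $B$, \eqref{eq:key} gives
$\rho\,g(XJB,Z)=\langle AXB,Z\rangle=\langle B,\sym(X^TAZ)\rangle$.
By \eqref{eq:tangent}, the tangent space and $\{XJB:B\in\Sym(k)\}$ are thus
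orthogonal complements of each other. Moreover, $X^TA(W-XJB)=X^TAW-B$, so
$W-XJB$ is tangent exactly when $B=\sym(X^TAW)$.
\end{proof}

\subsection{Riemannian gradient}
\begin{proposition}\label{prop:grad}
Let $\bar f$ be a smooth extension, near $X$, of a function $f$ on $\iStkn$,
and let $G:=\nabla\bar f(X)$. The gradient of $f$ with respect to $g$ is
\[
\grad f(X)=\rho XJ\,\skw(JX^TG)+D_XG.
\]
\end{proposition}
\begin{proof}
For tangent $Z$, we have
$\langle G,Z\rangle=g(\Mx^{-1}G,Z)=g(\PX(\Mx^{-1}G),Z)$, so the gradient is
$\PX(\Mx^{-1}G)$. By \eqref{eq:metric} and the transpose of \eqref{eq:key}, this
equals $\rho XJ(JX^TG)+D_XG-\rho XJ\,\sym(JX^TG)$.
\end{proof}

\begin{remark}
The matrix $C:=X_\perp^TA^{-1}X_\perp$ is nonsingular because
$E^TAE=\diag(J,C)$. The two choices made in \cite{TAOS25} are
$\Gamma_3=(X_\perp^TX_\perp)^{-1}$ and $\Gamma_3=C^{-1}X_\perp^TX_\perp C^{-1}$.
They give, respectively,
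\[
D_X=A^{-1}\bigl(I_n-X(X^TX)^{-1}X^T\bigr)A^{-1}
\quad\text{and}\quad
D_X=(I_n-XX^+)(I_n-XX^+)^T.
\]
For the first, $X_\perp\Gamma_3X_\perp^T$ is the Euclidean orthogonal projector
onto $\ker X^T$. For the second, $A^{-1}X_\perp C^{-1}X_\perp^T=I_n-XX^+$, since
both sides annihilate $X$ and fix $A^{-1}X_\perp$. In each case $\Mx$ is a smooth
function of $X$ alone, so $g$ is a Riemannian metric.
\end{remark}

\section{Quasi-geodesics of the generalized canonical metric}\label{sec:qgeo}
A \emph{quasi-geodesic} is a curve $Y$ in $\iStkn$ whose ordinary acceleration
$\ddot Y$ is $g$-normal. By Proposition~\ref{prop:proj}, this means that
$\ddot Y=-YJB$ with $B(t)$ symmetric. The second derivative of $Y^TAY=J$ then
reads $2\dot Y^TA\dot Y-2B=0$. Conversely, $\dot Y^TA\dot Y$ is always symmetric.
The quasi-geodesics starting at $X$ with velocity $Z$ are therefore the
solutions in $\iStkn$ of
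\begin{equation}\label{eq:ivp}
\ddot Y+YJ\dot Y^TA\dot Y=0,\qquad Y(0)=X,\quad\dot Y(0)=Z.
\end{equation}
The following is the main result, due to \cite[Props.~4.1 and~4.2]{TAOS25}.

\begin{proposition}\label{prop:main}
Let $X\in\iStkn$ and $Z\in T_X\iStkn$, and put $S:=JX^TAZ$ and $V:=JZ^TAZ$.
The curve
\begin{equation}\label{eq:block}
Y(t):=[X\;\;Z]\exp\left(t\begin{bmatrix}S&-V\\ I_k&S\end{bmatrix}\right)
\begin{bmatrix}I_k\\0\end{bmatrix}\e^{-tS}
\end{equation}
lies in $\iStkn$ and solves \eqref{eq:ivp} for all $t\in\Rb$. Every solution of
\eqref{eq:ivp} in $\Rbnk$ on an interval containing $0$ is a restriction of this
curve.
\end{proposition}

\begin{proof}
Let $P:=[X\;\;Z]$ and
$Q:=\left[\begin{smallmatrix}-Z^+\\ X^+\end{smallmatrix}\right]$.
By \eqref{eq:constraints},
\[
QP=\begin{bmatrix}S&-V\\ I_k&S\end{bmatrix},\qquad
PQ=ZX^+-XZ^+=:\Omega.
\]
Since $\Omega P=P(QP)$, rule \eqref{eq:rule} turns \eqref{eq:block} into
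\begin{equation}\label{eq:orbit}
Y=LXR,\qquad L:=\e^{t\Omega},\quad R:=\e^{-tS}.
\end{equation}
The two block columns of the same identity say that $\Omega X-XS=Z$ and
$\Omega Z-ZS=-XV$. Differentiating \eqref{eq:orbit} therefore gives
\[
\dot Y=LZR,\qquad \ddot Y=-LXVR.
\]
In particular, $Y(0)=X$ and $\dot Y(0)=Z$.

The matrices $A\Omega=A(ZJX^T-XJZ^T)A$ and $SJ=J(X^TAZ)J$ are skew-symmetric,
that is,
\begin{equation}\label{eq:skew}
\Omega^TA=-A\Omega,\qquad SJ=-JS^T.
\end{equation}
By \eqref{eq:rule}, $L^TA=AL^{-1}$ and $R^{-1}J=JR^T$. Hence
$(LWR)^+=R^{-1}W^+L^{-1}$ for every $W\in\Rbnk$. Taking $W=X$ and $W=Z$, we get
\[
Y^+Y=R^{-1}X^+XR=I_k,\qquad
Y\dot Y^+\dot Y=(LXR)(R^{-1}VR)=-\ddot Y.
\]
These are the constraint and the differential equation. Uniqueness holds by
fact~ii), because \eqref{eq:ivp} is a polynomial first-order system in
$(Y,\dot Y)$.
\end{proof}

No rank condition on $[X\;\;Z]$ and no nondegeneracy of $Z^TAZ$ was used. The
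generalized Stiefel case \cite[Cor.~4.1]{TAOS25} is obtained by taking $A$ spd
and $J=I_k$. The next two remarks are not needed for the proof.

\begin{remark}
The matrices $\Omega$ and $S$ are the values at $t=0$ of the angular momenta
$\dot YY^+-Y\dot Y^+$ and $Y^+\dot Y$. The formulae above show that these are
conserved, as they equal $L\Omega L^{-1}=\Omega$ and $R^{-1}SR=S$. For these
momenta on the orthogonal Stiefel manifold, see \cite[Sect.~2]{FJ12}.
\end{remark}

\begin{remark}\label{rem:general}
The proof also covers the manifolds of \cite{PG26}, including the symplectic
Stiefel manifold \cite{GSAS21}. Assume only that $A^T=\varepsilon A$ and
$J^T=\varepsilon J$ for a common $\varepsilon\in\{1,-1\}$, and that $J$ is
nonsingular. Let $X^TAX=J$ and $Z^TAX=-X^TAZ$. Replace $J$ by $J^{-1}$ in the
definitions of $W^+$, $S$, $V$ and in \eqref{eq:ivp} and \eqref{eq:skew}. Then
\eqref{eq:constraints} still holds. So does \eqref{eq:skew}, because
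$\varepsilon^2=1$ gives
\[
\Omega^TA=A(XJ^{-1}Z^T-ZJ^{-1}X^T)A=-A\Omega,\qquad
J^{-1}S^T=J^{-1}Z^TAXJ^{-1}=-SJ^{-1}.
\]
The rest of the proof is unchanged, with $R^{-1}J^{-1}=J^{-1}R^T$. The matrix
$A$ may even be singular here.
\end{remark}

\section{The quasi-geodesic retraction on $\iStkn$}\label{sec:retr}
A retraction is a smooth map $(X,Z)\mapsto\RX_X(Z)$ from the tangent bundle to
the manifold such that each curve $t\mapsto\RX_X(tZ)$ starts at $X$ with
velocity $Z$ \cite[Def.~4.1.1]{AMS08}.

\begin{proposition}\label{prop:retr}
Let $\RX^{\mathrm{qgeo}}_X(Z)$ be the value of \eqref{eq:block} at $t=1$. Then
$\RX^{\mathrm{qgeo}}$ is a retraction defined on the whole tangent bundle of
$\iStkn$.
\end{proposition}
\begin{proof}
By \eqref{eq:orbit}, $\RX^{\mathrm{qgeo}}_X(Z)=\e^{\Omega}X\e^{-S}$. This is
smooth in $(X,Z)$ and lies in $\iStkn$ by Proposition~\ref{prop:main}. Since
$\Omega$ and $S$ are linear in $Z$, we have $\RX^{\mathrm{qgeo}}_X(tZ)=Y(t)$,
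which starts at $X$ with velocity $Z$.
\end{proof}

\section{Conclusions}\label{sec:concl}
Exchanging two matrix factors puts the quasi-geodesic of \cite{TAOS25} in the
form $\e^{t\Omega}X\e^{-tS}$, where the left factor preserves $A$ and the right
factor preserves $J$. This accounts for its feasibility, its differential
equation, and its use as a retraction. The closed-form gradient follows in turn
from the identity $\Mx^{-1}AX=\rho XJ$. The formulae themselves are those of
\cite{TAOS25}, so the algorithms and numerical results there are unaffected.
When $k$ is much smaller than $n$, the block form \eqref{eq:block} remains the
one to use in computation.

\end{document}
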